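# Bayesian Agreement Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesians with a common prior $P$ can approximately agree after exchanging a constant number of bits, provided the state of the world is really drawn from $P$. Aaronson (2005) asked whether short conversations suffice when the state is drawn from another distribution $Q$. He also conjectured that agreeing on every state can require $\Omega(n)$ bits for $n$-bit signals.

We answer the question and prove the conjecture. If $\mathrm{KL}(Q\|P)\le\Delta$, the worst-case cost of agreement at fixed accuracy and confidence is $\Theta(\min\{n,\log\Delta\})$ bits. Earlier results imply only a bound exponential in $\Delta$. Our protocol is randomized, works for arbitrarily correlated signals, and does not depend on $Q$. Its analysis resembles the comparison of pooled and domain-informed Bayes predictors that Zhu et al. (2025) developed for domain generalization.

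## 1 Introduction

Bayesian agreement is the communication problem in which Alice and Bob hold private signals, share a prior, and talk until their posterior expectations of a $[0,1]$-valued quantity $f$ are close. Aaronson (2005) showed that $O(1/(\delta\varepsilon^2))$ bits bring the expectations within $\varepsilon$ with probability $1-\delta$, however long the signals are.

That probability is computed under the agents' own prior. The theorem therefore says that they *expect* to agree, and it says little if the prior is wrong. Aaronson raised this issue twice:

- As an open problem (his Section 5): "Can Alice and Bob $(\varepsilon,\delta)$-agree after a small number of steps, even if the 'true' distribution over $\omega$ differs from their shared prior distribution $\mathcal D$?"
- As a conjecture (his Section 3): "there exist $f,\mathcal D$ such that for all agreement protocols, the agents must exchange $\Omega(n)$ bits to agree within $\varepsilon$ on every state $\omega$."

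We describe our protocol in the language of Zhu et al. (2025). They model data as coming from a latent domain. A predictor that ignores the domain uses a mixture of the domain-specific posteriors, and *metadata* about the domain changes that mixture. The resulting drop in Bayes risk measures how much the pooled and informed predictors disagree.

This idea has an analogue in both directions of the conversation. Alice refines metadata about her signal until a further refinement hardly changes Bob's risk, and hence hardly changes his prediction. Bob creates posterior drift on purpose. He privately draws a latent domain that determines how he talks, and at the end he releases one bit of metadata about it. When the prior has predicted the conversation badly, this bit can move Alice's posterior to a prescribed value.

For fixed $\varepsilon$ and $\delta$, the paper establishes:

- A single protocol with $O(\log\Delta)$ bits that works for every $Q$ with $\mathrm{KL}(Q\|P)\le\Delta$ (Theorem 1).
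- A matching lower bound, even for protocols designed for $Q$. For unrestricted shifts it is $n-O(1)$, which proves the conjecture (Theorem 2).
- A tight bound of $\Theta(\log n)$ for agreeing on every state under the uniform prior, with failure probability $\delta$ over the coins alone (Corollary 2).

| True distribution | Previously known | This paper |
|---|---|---|
| $\mathrm{KL}(Q\Vert P)\le\Delta$ | $O(\min\{n,2^{O(\Delta)}\})$ | $\Theta(\min\{n,\log\Delta\})$ |
| Any state, uniform prior | $O(n)$ | $\Theta(\log n)$ |
| Any state, any prior | $O(n)$, with $\Omega(n)$ conjectured | $n\pm O(1)$ |

*Table 1: Bits needed for agreement, for fixed $\varepsilon,\delta\in(0,1)$.*

## 2 Literature Review

Aumann (1976) proved that commonly known posteriors are equal. Geanakoplos and Polemarchakis (1982) showed that repeatedly announcing posteriors leads to agreement on finite state spaces. Aaronson (2005) made this quantitative. He noted that his discretized protocol needs $\Omega(n)$ bits on some states, but his lower bound for arbitrary protocols is only $\Omega(\log(1/\varepsilon))$.

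Later work studies when agreement implies accuracy (Frongillo et al., 2023), its performance in communication games (Bedaywi et al., 2026), and approximate common knowledge (Pawlowitsch et al., 2026). Collina et al. (2025) dispense with a prior by assuming that both agents are calibrated on the realized data. A Bayesian with a wrong prior need not be calibrated. To our knowledge, both of Aaronson's statements above have remained open.

Several of our tools have precedents.

- The refinement in Lemma 1 is an energy-increment argument, as in Aaronson (2005), weak regularity (Frieze and Kannan, 1999), and multicalibration (Hébert-Johnson et al., 2018).
- An unlikely type that dominates the posterior after surprising play is a standard device in reputation theory (Kreps and Wilson, 1982; Fudenberg and Levine, 1989). Choosing a signal to induce a posterior is the subject of Bayesian persuasion (Kamenica and Gentzkow, 2011).
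- Our hard instance is a relative of the two-envelope paradox (Nalebuff, 1989).
- We remove public randomness by adapting the argument of Newman (1991).

## 3 A General Framework

Let $\mathcal X,\mathcal Y$ be finite sets, $P$ a prior on $\mathcal X\times\mathcal Y$, and $f:\mathcal X\times\mathcal Y\to[0,1]$. Alice observes $x$ and Bob observes $y$. A *protocol* is a finite binary tree. At each internal node a designated agent sends a bit, which may depend on that agent's signal and coins. The *cost* is the depth of the tree.

The agents know the protocol and update exactly under $P$. After transcript $\Pi$, their *opinions* are
$$E_A=\mathbb E_P[f\mid x,\Pi],\qquad E_B=\mathbb E_P[f\mid y,\Pi].$$
Conditioning also on an agent's own coins does not change that agent's opinion. Public coins, if present, count as part of $\Pi$. Logarithms are to base 2.

**Definition 1 (Agreement Under Shift).** Let $Q\ll P$. A protocol achieves *$(\varepsilon,\delta)$-agreement under $Q$* if $\Pr(|E_A-E_B|>\varepsilon)\le\delta$. The probability is over $(x,y)\sim Q$ and the coins, while the opinions are still computed under $P$.

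Aaronson's definition is the case $Q=P$. Taking $Q$ to be the point mass at $(x,y)$ gives agreement on a fixed state, and then $\mathrm{KL}(Q\|P)=\log(1/P(x,y))$.

**Remark 1.** By data processing, every event $E$ satisfies
$$Q(E)\log\frac1{P(E)}\le \mathrm{KL}(Q\|P)+1. \tag{1}$$
So Aaronson's protocol, run with failure probability $2^{-(\Delta+1)/\delta}$, tolerates a shift of size $\Delta$. The resulting cost bound is $O(\varepsilon^{-2}2^{(\Delta+1)/\delta})$.

## 4 Opinions and Bayes Risk

This section records how metadata affects each agent's opinion. For $S\subseteq\mathcal Y$ and $A\subseteq\mathcal X$, write
$$F(x,S)=\mathbb E_P[f\mid x,\ y\in S],\qquad G(y,A)=\mathbb E_P[f\mid y,\ x\in A].$$

**Metadata from Alice:** Regard $y$ as a feature and $x$ as a domain. Let $M_0,M_1,\dots$ be increasingly fine functions of $x$. The informed predictors $G_k=\mathbb E[f\mid y,M_k]$ have Bayes risks $R_k=\mathbb E(f-G_k)^2\in[0,1]$, and orthogonality gives
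$$R_k-R_{k+1}=\mathbb E(G_{k+1}-G_k)^2. \tag{2}$$
This is the squared-loss counterpart of Theorem 1 of Zhu et al. (2025): a small risk gap forces small disagreement. It is also the identity behind Aaronson's analysis.

**Metadata from Bob:** Suppose Bob privately draws a domain $D$, independently of the state. In domain $d$, let $w_d(y)$ be the probability that he sends his part of a given transcript in response to Alice's part. Bayes' rule gives
$$E_A=\frac{\sum_y P(y\mid x)\,w(y)\,f(x,y)}{\sum_y P(y\mid x)\,w(y)},\qquad w=\sum_d \Pr(D=d)\,w_d. \tag{3}$$
Thus Alice's opinion pools the domain-specific posteriors. A last message that depends on $D$ changes their weights and leaves Bob's opinion unchanged.

We also use the following observation repeatedly.

**Fact 1.** Let $\nu'\le\nu$ be finite nonzero measures, and suppose $\nu'$ has at least a $1-\varepsilon$ fraction of the mass of $\nu$. Then the averages of a $[0,1]$-valued function under $\nu$ and $\nu'$ differ by at most $\varepsilon$.

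## 5 Cost Comparison

### 5.1 Agreement Under Bounded Shift

**Theorem 1 (Upper Bound).** *Let $\varepsilon,\delta\in(0,1)$ and $\Delta\ge2$. For every $P$ and $f$ there is a private-coin protocol of cost*
$$O\!\left(\frac{\log(2/\varepsilon)}{\varepsilon^6\,\delta}\,\log\frac{\Delta}{\varepsilon\delta}\right)$$
*that achieves $(\varepsilon,\delta)$-agreement under every $Q$ with $\mathrm{KL}(Q\|P)\le\Delta$. The implied constant is absolute.*

The protocol is described in Section 6 and analyzed in Appendices A.1–A.5. Its dependence on $\Delta$ improves on Remark 1 by two exponentials.

### 5.2 Agreement Under Arbitrary Shift?

**Theorem 2 (Lower Bound).** *For every integer $H\ge2$ there are a product prior $P$ with full support on $\{1,\dots,H\}^2$, a Boolean $f$, and a distribution $Q$ with $\mathrm{KL}(Q\|P)\le2H$, with the following property. For every $\varepsilon\in(0,1)$ and every protocol, with public or private coins,*
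$$\Pr_Q\big(|E_A-E_B|\le\varepsilon\text{ at some time during the first $L$ bits}\big)\le\frac{6\cdot2^L}{(1-\varepsilon)H}.$$

The proof is in Appendix A.6. With $H=2^n$, agreeing on every state requires at least $n-\log\frac6{1-\varepsilon}$ bits. This proves Aaronson's conjecture.

The bound is sharp up to an additive constant. Alice can send $x$ and Bob can reply with $\lfloor f(x,y)/\varepsilon\rfloor$, which gives agreement on every state in $n+\lceil\log(1+1/\varepsilon)\rceil$ bits. Combining this with Theorem 1, and taking $H=\min\{2^n,\lfloor\Delta/2\rfloor\}$ in Theorem 2, gives the full answer.

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$. For $\Delta\ge4$, let $C(n,\Delta)$ be the worst-case cost of $(\varepsilon,\delta)$-agreement with $n$-bit signals and $\mathrm{KL}(Q\|P)\le\Delta$. Whether or not the protocol may depend on $Q$,*
$$\min\{n,\log\Delta\}-O(1)\ \le\ C(n,\Delta)\ \le\ \min\{n+O(1),\ O(\log\Delta)\}.$$

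The instance with $H=2^n$ uses doubly exponentially small probabilities. Such probabilities are unavoidable in a linear lower bound against bounded-error protocols.

**Corollary 2 (Every State).** *Fix $\varepsilon,\delta\in(0,1)$. For every $P$, $f$ and $\Delta\ge2$, some protocol of cost $O(\log\Delta)$ agrees within $\varepsilon$, with probability at least $1-\delta$ over its coins, on every state of prior probability at least $2^{-\Delta}$. For the uniform prior on $\{0,1\}^n\times\{0,1\}^n$, the worst-case cost of this guarantee on all states is $\Theta(\log n)$.*

The proof is in Appendix A.7.

## 6 The Protocol

We first design a protocol for one known $Q$ with $\mathrm{KL}(Q\|P)\le\Delta$. Appendix A.5 removes the dependence on $Q$. We assume $\varepsilon=1/K$ for an integer $K\ge2$ and aim for accuracy $6\varepsilon$. Set
$$N=K+1,\qquad \kappa=\frac{\delta}{5N},\qquad \eta=\frac\delta{80},\qquad T=\Big\lceil\frac{\Delta+1}{\kappa\varepsilon^2}\Big\rceil,$$
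$$b=\lceil\log(K+1)\rceil+\lceil\log(T+1)\rceil,\qquad m=2b+\Big\lceil\log\frac2{\varepsilon\kappa}\Big\rceil .$$
Then $m=O(\log(\Delta/(\varepsilon\delta)))$ and $2^{-m}\le\kappa$.

Sections 6.1–6.3 define a *base conversation* in which Bob is deterministic. Alice's coins are treated as part of $x$, with the same independent law under $P$ and $Q$. This does not change the divergence. Each history then corresponds to a rectangle $A\times B$.

The length of each message from Bob is determined by the preceding history. Unless unary coding is specified, Alice sends an unbounded integer $z$ in $O(\log(2+|z|))$ bits using a prefix-free code. Histories of $Q$-probability zero end in an abort. Conditional quantities given null events are defined arbitrarily.

If Bob has sent $\ell$ bits, put
$$Z=2^\ell\,P(B\mid x).$$
For Alice, $Z$ is the likelihood ratio between a Bob who follows the base conversation and a Bob who sends random bits. The base conversation either reaches agreement directly, or makes $Z$ small while collecting values toward which Alice's opinion can later be moved.

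### 6.1 Testing

Call a rectangle $A\times B$ *balanced* if the conditional laws $\bar P,\bar Q$ on it have marginals satisfying $\bar Q(x)\le8\bar P(x)$ for all $x$.

**Lemma 1 (Test).** *On a balanced rectangle, Alice has a message of $O(\varepsilon^{-5}\eta^{-1}\log(1/\varepsilon))$ bits with the following property. The message determines a partition of $B$ into sets $B_\perp,B^0,\dots,B^K$, some possibly empty. Let $A'$ be the set of inputs that send the same message as $x$. With $\bar Q$-probability at least $1-\eta$, the input $x$ is* good, *meaning that*

1. *$P(B_\perp\mid x)\le P(B\mid x)/32$, and*
2. *$|F(x,B^j)-G(y,A')|\le4\varepsilon$ whenever $y\in B^j$ and $P(x,y)>0$.*

So either Bob can finish by naming $j$, or he lies in a set that Alice considers unlikely.

### 6.2 Shrinking

The routine **Shrink** starts with Bob's set equal to some $B^\circ$. Alice sends $\lfloor\log(Q(x,B^\circ)/P(x,B^\circ))\rfloor$, aborting if the numerator is zero. Then, for $r=1,\dots,2m$:

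- **(a)** Alice sends the message of Lemma 1, and Bob says in one bit whether $y\in B_\perp$. Let $p$ be the $Q$-probability of $y\notin B_\perp$, conditional on the history at the start of this round. If $p\ge1/16$ and $y\notin B_\perp$, Bob sends the index $j$ with $y\in B^j$. The base conversation then ends in a *direct leaf*.
- **(b)** Otherwise, for the updated set $B$, let
$$\rho=\frac{P(B\mid x)}{P(B^\circ\mid x)},\qquad \rho'=\frac{Q(B\mid x)}{Q(B^\circ\mid x)}.$$
If $2^r\rho\le2^{-m}$, Alice says so and the routine *returns*. If not, she sends in unary the increments of $\lfloor\log(1/\rho)\rfloor$ and $\lfloor\log(1/\rho')\rfloor$ since the previous round, aborting if $\rho'=0$. Both integers start at zero.

If all $2m$ rounds pass without a return or a direct leaf, the conversation aborts.

Before each test, Alice's messages determine $Q(x,B)/P(x,B)$ within a factor of 8. Hence the rectangle is balanced and Lemma 1 applies.

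**Lemma 2 (Shrink).** *If Shrink returns, it multiplies $Z$ by at most $2^{-m}$. Under $Q$, conditional on its starting history, it aborts with probability at most $\kappa$. The probability that it ends in a direct leaf with $|F(x,B)-G(y,A)|>4\varepsilon$ is at most $16\eta$ times the probability that it ends in a direct leaf.*

### 6.3 Searching

To *record* a public set $S_i\subseteq\mathcal Y$, Alice announces two numbers:

- $\alpha_i=\varepsilon\lfloor F(x,S_i)/\varepsilon\rfloor$;
- $\lambda_i$, the largest integer power of $1+\varepsilon$ that is at most $P(S_i\mid x)$, sent by its exponent.

The base conversation begins by recording $S_0=\mathcal Y$. Each stage $i=1,2,\dots$ then runs Shrink, followed by the routine **Search** below. *Checkpoint $i$* is the start of the $i$th Search, and checkpoint 0 is the start of the conversation. Let $\ell_i$ be the number of bits Bob has sent by checkpoint $i$.

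Let $[\alpha^-,\alpha^+]$ be the smallest interval containing the values $\alpha_i$ recorded so far. Search begins with Bob sending $g=\varepsilon\lfloor G(y,A)/\varepsilon\rfloor$. If $g$ is within $2\varepsilon$ of the interval, the base conversation ends in a *steered leaf*.

Otherwise $g\le\alpha^--3\varepsilon$ or $g\ge\alpha^++3\varepsilon$. We describe the first case and write $\alpha=\alpha^-$. In the second case, the exit times below are defined with $1-f$ and $1-\alpha^+$ in place of $f$ and $\alpha$.

Let $A\times B$ be the rectangle after $g$ is sent. Starting from $a_0=\mathbf 1_A$, define the following public objects for $s=0,\dots,T$:
$$
\begin{aligned}
\Gamma_s(y)&=\frac{\sum_x a_s(x)P(x,y)f(x,y)}{\sum_x a_s(x)P(x,y)},\\
B_s&=\{y\in B:\ \Gamma_r(y)<\alpha-2\varepsilon\text{ for all }r\le s\},\\
L_s&=\{x\in A:\ F(x,B_s)\le\alpha-\varepsilon\},\\
a_{s+1}&=a_s\,(1-\varepsilon\mathbf 1_{L_s}).
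\end{aligned}
$$
Bob's exit time $\tau$ is the first $s$ with $y\notin B_s$. Alice tosses a fresh coin of bias $\varepsilon$ for each $s$. Her exit time $\sigma$ is the first $s$ for which $x\in L_s$ and the coin shows heads. An agent who never exits has exit time $T+1$. Thus $a_s(x)$ is the probability, over the fresh coins, that $\sigma\ge s$.

Bob sends $\tau$, and Alice indicates which of three cases holds.

- If $\tau\le T$ and $\sigma\ge\tau$, she reveals nothing more. The base conversation ends in a *steered leaf*.
- If $\sigma<\tau$, she sends $\sigma$ and records $S_i=B_\sigma$. The next stage begins.
- If $\sigma=\tau=T+1$, the conversation aborts.

Bob sends at most $b$ bits in a Search.

**Lemma 3 (Search).** *There are at most $N$ stages, and each record has index at most $K$. For each $i$, the $Q$-probability of aborting in the $i$th Search is at most $\kappa$. At a steered leaf, the following hold $Q$-almost surely.*

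1. *There is a public target $\beta\in[\alpha^-,\alpha^+]$ with $|G(y,A)-\beta|\le3\varepsilon$.*
2. *Every record $i$ satisfies $P(B\mid x)\le\varepsilon c_i$, where $c_i=\kappa\,2^{\ell_i-\ell}\lambda_i$.*

### 6.4 Steering by Posterior Drift

In the actual protocol, Bob first draws a private domain $D\in\{0,\dots,K,\infty\}$. Each finite value has probability $\kappa$. If $D=\infty$, he follows the base conversation. If $D=i$, he follows it until checkpoint $i$ and sends uniformly random bits afterwards. Alice always follows the base conversation.

At a direct or steered leaf, Bob sends one more bit $M$. If $D=\infty$, he sends $M=1$. Finite domains behave as follows.

- At a direct leaf, they send $M=0$.
- At a steered leaf, fix public convex weights $\pi_i$ on the records with $\sum_i\pi_i\alpha_i=\beta$, and let $c=\min_ic_i$. If $D=i$, record $i$ exists, and $y\in S_i$, then Bob sends $M=1$ with probability $\pi_ic/c_i$. In all other cases he sends $M=0$.

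**Lemma 4 (Steering).** *On the event $D=\infty$, the following hold $Q$-almost surely. At a direct or steered leaf $A\times B$, Bob's final opinion is $G(y,A)$. Alice's final opinion equals $F(x,B)$ at a direct leaf, and is within $3\varepsilon$ of $\beta$ at a steered leaf.*

Finite domains occur with probability only $\delta/5$. At a steered leaf they nevertheless carry almost all of Alice's posterior mass, because her prior has predicted Bob's messages so poorly.

## 7 Conclusions

At fixed accuracy and confidence, the cost of Bayesian agreement grows logarithmically with the divergence between the truth and the prior, until it reaches the cost of disclosing an entire signal. Aaronson's question therefore has a positive answer for bounded shifts, and his conjecture holds for unrestricted ones.

As in Aaronson's model, the guarantee concerns agreement and not accuracy under $Q$. We make no claim of computational efficiency, and the dependence on $\varepsilon$ and $\delta$ is not optimized. Theorem 1 needs $\delta>0$, so the zero-error cost under the uniform prior is left between $\Omega(\log n)$ and $O(n)$.

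## A Proofs

### A.1 Proof of Lemma 1

Expectations in this proof are under $\bar P$. Put
$$q=\frac1{32(K+2)},\qquad k_0=\Big\lceil\frac8{\eta\varepsilon^3q}\Big\rceil .$$

**The metadata.** Let $M_0$ be empty. Given $M_k$, put $G_k=\mathbb E[f\mid y,M_k]$ and $J_k=\lfloor G_k/\varepsilon\rfloor$. For each value of $M_k$, the level sets $C_0,\dots,C_K$ of $J_k$ partition $B$. Obtain $M_{k+1}$ by appending to $M_k$ one symbol for each $j$:

- the symbol $*$, if $\bar P(C_j\mid x)<q$;
- the integer $\lfloor F(x,C_j)/\varepsilon\rfloor$, otherwise.

Each $M_k$ is a function of $x$ alone. By (2), some fixed $k<k_0$ satisfies $\mathbb E\xi^2\le1/k_0$, where $\xi=G_{k+1}-G_k$. Alice sends $M_{k+1}$. Its length is at most $k_0(K+1)\lceil\log(K+2)\rceil$, as claimed.

**The exceptional set.** Let $V=\mathbb E[f\mid M_{k+1},J_k]$. The conditioning variables are functions of $(y,M_{k+1})$, so $V=\mathbb E[G_{k+1}\mid M_{k+1},J_k]$. Since $J_k$ determines $G_k$ to within $\varepsilon$,
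$$|G_{k+1}-V|\le\varepsilon+\big|\xi-\mathbb E[\xi\mid M_{k+1},J_k]\big|.$$
The last term has second moment at most $1/k_0$. Hence the event $U=\{|G_{k+1}-V|>2\varepsilon\}$ has probability at most $1/(k_0\varepsilon^2)$. Given Alice's message, $U$ is a subset of $B$. By Markov's inequality and balance,
$$\bar Q\big(\{x:\bar P(U\mid x)>\varepsilon q\}\big)\le\frac8{k_0\varepsilon^3q}\le\eta .$$

**The partition.** Use the level sets $C_j$ of $J_k$ and the last $K+1$ symbols of the message. Set $B^j=C_j\setminus U$ if symbol $j$ is not $*$, and $B^j=\varnothing$ otherwise. Let $B_\perp$ be the rest of $B$. We show that every $x$ with $\bar P(U\mid x)\le\varepsilon q$ is good.

Property 1 holds because $\bar P(B_\perp\mid x)\le(K+1)q+\varepsilon q\le1/32$.

For property 2, take $y\in B^j$ with $P(x,y)>0$.

- Since $\bar P(C_j\mid x)\ge q$, Fact 1 gives $|F(x,B^j)-F(x,C_j)|\le\varepsilon$.
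- The value $V$ is an average of $F(x',C_j)$ over $x'\in A'$. These numbers share an interval of length $\varepsilon$, so $|F(x,C_j)-V|\le\varepsilon$.
- Since $y\notin U$, we have $|V-G(y,A')|\le2\varepsilon$.

Adding the three bounds finishes the proof. ∎

### A.2 Proof of Lemma 2

A return in round $r$ multiplies $Z$ by exactly $2^r\rho$, which is at most $2^{-m}$.

Condition on the history at the start of a round. Direct leaves occur in this round only if $p\ge1/16$, and then their total probability is $p$. Disagreement beyond $4\varepsilon$ requires $x$ not to be good, which has probability at most $\eta\le16\eta p$. Summing over histories proves the claim about direct leaves.

To bound the abort probability, let $W_0=1$. Let $W_r=2^r\rho$ if step (b) of round $r$ is reached, and $W_r=0$ otherwise. Condition on a history $h$ at the start of round $r$. The ratio $W_r/W_{r-1}$ is always at most 2, and it is nonzero only in the following cases.

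- The input $x$ is good and $y\in B_\perp$. The ratio is then at most $2/32$.
- The input $x$ is not good. This has probability at most $\eta\le1/32$.
- We have $p<1/16$ and $y\notin B_\perp$. This has probability at most $1/16$.

Therefore $\mathbb E_Q[W_r/W_{r-1}\mid h]\le\frac1{16}+\frac1{16}+\frac18=\frac14$. The history $h$ determines $W_{r-1}$ within a factor of 2, so
$$\mathbb E_Q[W_r\mid h]\le\tfrac12\,\mathbb E_Q[W_{r-1}\mid h].$$
It follows that $\mathbb E_QW_{2m}\le2^{-2m}$. Outside a $Q$-null event, an abort implies $W_{2m}>2^{-m}$. By Markov's inequality, this has probability at most $2^{-m}\le\kappa$. ∎

### A.3 Proof of Lemma 3

We treat searches below the interval. Those above it are symmetric, because $\alpha^-$ and $\alpha^+$ are multiples of $\varepsilon$.

**Number of stages.** If Search records $S_i=B_\sigma$, then $x\in L_\sigma$, so $\alpha_i\le\alpha^--\varepsilon$. Each new record thus lengthens the interval by at least $\varepsilon$. The interval lies in $[0,1]$, so at most $K$ searches produce a record.

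**Abort probability.** Condition on the history $h$ just after $g$ is sent. Write $P_h,Q_h$ for the conditional laws, and let
$$\mu_s=\sum_x\sum_{y\in B_s}a_s(x)P_h(x,y).$$
Suppose $\mu_s>0$, and normalize the summands to a probability measure. By the definition of $B_s$, the mean of $f$ under this measure is less than $\alpha-2\varepsilon$. In particular $0<\alpha-\varepsilon\le1$.

Let $u$ be the probability of $x\in L_s$ under the same measure. Every $x\notin L_s$ has conditional mean above $\alpha-\varepsilon$, so
$$(1-u)(\alpha-\varepsilon)\le\alpha-2\varepsilon .$$
Hence $u\ge\varepsilon$. Replacing $a_s$ by $a_{s+1}$ therefore removes at least an $\varepsilon^2$ fraction of the mass. As $B_{s+1}\subseteq B_s$, induction gives
$$P_h(\sigma=\tau=T+1)=\sum_x\sum_{y\in B_T}a_{T+1}(x)P_h(x,y)\le(1-\varepsilon^2)^{T+1}\le2^{-\varepsilon^2T}.$$

By (1), the same event has $Q_h$-probability at most $(\mathrm{KL}(Q_h\|P_h)+1)/(\varepsilon^2T)$. The histories $h$ belonging to stage $i$ are disjoint events, so the chain rule gives $\sum_hQ(h)\,\mathrm{KL}(Q_h\|P_h)\le\Delta$. The $i$th Search thus aborts with probability at most $(\Delta+1)/(\varepsilon^2T)\le\kappa$.

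**The target.** If the leaf is reached immediately after $g$, let $\beta$ be the point of the interval nearest to $g$. Then $|G(y,A)-\beta|\le3\varepsilon$.

Otherwise $\tau\le T$, and $\tau\ge1$ because $\Gamma_0(y)<g+\varepsilon\le\alpha-2\varepsilon$. Alice has revealed only that $\sigma\ge\tau$, so Bob's opinion at the leaf is $\Gamma_\tau(y)$. Since $(1-\varepsilon)a_{\tau-1}\le a_\tau\le a_{\tau-1}$, Fact 1 gives
$$\alpha-2\varepsilon\le\Gamma_\tau(y)\le\Gamma_{\tau-1}(y)+\varepsilon<\alpha-\varepsilon .$$
So $\beta=\alpha$ works.

**The weights.** When record $i\ge1$ is made, Bob has announced some $\tau>\sigma$, so his current set lies in $S_i=B_\sigma$. At that time
$$Z\le2^{\ell_i+b}P(S_i\mid x)\le2^{\ell_i+b+1}\lambda_i .$$
This also holds for $i=0$.

By Lemma 2, each later stage multiplies $Z$ by at most $2^{b-m}\le1$. There is at least one such stage, namely the one containing the steered leaf. At that leaf,
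$$2^\ell P(B\mid x)\le2^{2b-m+1}\,2^{\ell_i}\lambda_i\le\varepsilon\kappa\,2^{\ell_i}\lambda_i ,$$
by the choice of $m$. ∎

### A.4 Proof of Lemma 4

Alice's rule does not depend on $D$. She sends her part of the transcript exactly when $x\in A$, so Bob's opinion is $G(y,A)$.

On the event $D=\infty$ we have $M=1$. At a direct leaf, no other domain sends $M=1$. The function $w$ in (3) is then proportional to $\mathbf 1_B$, and $E_A=F(x,B)$.

Now consider a steered leaf and a record $i$. The set $S_i$ is contained in Bob's set at checkpoint $i$. So if $D=i$ and $y\in S_i$, Bob produces:

- the required bits before checkpoint $i$, with probability 1;
- the required bits after it, with probability $2^{\ell_i-\ell}$;
- the final bit $M=1$, with probability $\pi_ic/c_i$.

No other finite-domain case produces $M=1$. Using the definition of $c_i$, we obtain
$$w=(1-N\kappa)\,\mathbf 1_B+c\sum_i\frac{\pi_i}{\lambda_i}\,\mathbf 1_{S_i}.$$

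Under $P(\cdot\mid x)$, the first term has mass at most $\varepsilon c$, by Lemma 3. The term for record $i$ has mass $c\pi_it_i$, where $t_i=P(S_i\mid x)/\lambda_i\in[1,1+\varepsilon)$. By (3) and Fact 1, $E_A$ is within $\varepsilon$ of
$$\frac{\sum_i\pi_it_iF(x,S_i)}{\sum_i\pi_it_i}.$$
By Fact 1 again, this is within $\varepsilon$ of $\sum_i\pi_iF(x,S_i)$. That sum is within $\varepsilon$ of $\sum_i\pi_i\alpha_i=\beta$. ∎

### A.5 Proof of Theorem 1

**Step 1: messages of variable length.** We bound their expected length under $Q$ in the base conversation. Stop that conversation at a given point of a given stage, or at its end if that comes first. The resulting sets $\{x\}\times B$ partition the state space. Bob has sent at most $\ell_{\max}=N(2m+b)$ bits.

*The first message of Shrink.* By data processing, $\log(Q(x,B)/P(x,B))$ has $Q$-mean at most $\Delta$. Its negative part has mean at most $\max_{0<t\le1}t\log(1/t)<1$. Its absolute value therefore has mean at most $\Delta+2$.

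*The exponent of $\lambda_i$.* The current set $B$ lies in $S_i$, and $\log(1+\varepsilon)\ge\varepsilon$. So the exponent has absolute value at most $1+\varepsilon^{-1}\log(1/P(B\mid x))$. Moreover,
$$\mathbb E_Q\log\frac1{P(B\mid x)}=\mathbb E_Q\log\frac{Q(B\mid x)}{P(B\mid x)}+\mathbb E_Q\log\frac1{Q(B\mid x)}\le\Delta+\ell_{\max}.$$
The first term is bounded by the chain rule and data processing. The second is the conditional entropy of $B$ given $x$, and for each $x$ there are at most $2^{\ell_{\max}}$ possible sets $B$.

By Jensen's inequality, each of these two messages has expected length $O(m)$.

*The unary messages.* Within one Shrink, the increments of $\lfloor\log(1/\rho)\rfloor$ sum to at most $3m$, because they are sent only while $2^r\rho>2^{-m}$. The increments of $\lfloor\log(1/\rho')\rfloor$ have expected sum at most $2m$, by the same entropy bound applied to Bob's at most $2m$ one-bit replies.

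All these messages together have expected length at most $C_0Nm$, for an absolute constant $C_0$. Abort the protocol when their total length exceeds $5C_0Nm/\delta$. In the base conversation this has probability at most $\delta/5$. The rule depends only on the transcript, so it does not change opinions at the surviving leaves.

**Step 2: cost and error for known $Q$.** There are at most $2Nm$ tests. All other messages take $O(Nm/\delta)$ bits in total. By Lemma 1, the cost is
$$O\big(Nm\,\varepsilon^{-5}\delta^{-1}\log(1/\varepsilon)\big),$$
which is the bound in the theorem.

By Lemmas 2–4, the final opinions differ by at most $6\varepsilon$ unless $D\ne\infty$ or the base conversation does one of the following:

1. aborts in a Shrink;
2. aborts in a Search;
3. exceeds the length limit;
4. ends in a direct leaf with disagreement above $4\varepsilon$.

Since $N\kappa=16\eta=\delta/5$, each of these five events has probability at most $\delta/5$. For a general target accuracy $\varepsilon_0$, take $K=\lceil6/\varepsilon_0\rceil$. This proves the theorem for a single known $Q$.

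**Step 3: one protocol for all $Q$.** We return to the original state space, without coins. For a protocol $\mathcal P$, let $e_{\mathcal P}(x,y)$ be its failure probability on $(x,y)$. The set $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le\Delta\}$ is convex and compact.

Apply Step 2 with failure probability $\delta/4$ to each $Q\in\mathcal Q$. For the resulting protocols, the open sets $\{Q:\mathbb E_Qe_{\mathcal P}<\delta/3\}$ cover $\mathcal Q$. Choose a finite subcover. By the minimax theorem, some mixture of these finitely many protocols has a failure function $\bar e$ with $\mathbb E_Q\bar e\le\delta/3$ for every $Q\in\mathcal Q$.

Draw $t=\lceil27(\Delta+1)/\delta^3\rceil$ protocols independently from this mixture, and let $\hat e$ be the average of their failure functions. By Hoeffding's inequality, each state lies in
$$E=\{\hat e>\bar e+\delta/3\}$$
with probability at most $\exp(-2t\delta^2/9)$. Fix a draw for which $P(E)\le2^{-t\delta^2/9}$. By (1), every $Q\in\mathcal Q$ satisfies
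$$Q(E)\le\frac{9(\Delta+1)}{t\delta^2}\le\frac\delta3,\qquad\text{and so}\qquad \mathbb E_Q\hat e\le\delta .$$

In the final protocol, Alice chooses one of these $t$ protocols uniformly at random and announces its index. This takes $O(\log(\Delta/\delta))$ bits. The index is independent of the state, so the agents' opinions are those of the chosen protocol. ∎

### A.6 Proof of Theorem 2

Define $p(z)=2^{-z}$ for $1\le z<H$, and $p(H)=2^{1-H}$. This is a probability distribution with
$$\sum_{z'>z}p(z')\le p(z),\qquad\sum_{z'\ge z}p(z')\le2p(z).$$
Let $P=p\otimes p$ and $f(x,y)=\mathbf 1\{x\ge y\}$. Let $Q$ be uniform on the diagonal. Every state has $P$-probability at least $2^{-2H}$, so $\mathrm{KL}(Q\|P)\le2H$.

Fix the public coins and a node of the protocol. The probability of reaching this node on input $(x,y)$ factors as $u(x)v(y)$, where $u$ and $v$ take values in $[0,1]$. If $u(z)v(z)>0$, the opinions at this node on input $(z,z)$ satisfy
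$$1-E_A=\frac{\sum_{y>z}p(y)v(y)}{\sum_yp(y)v(y)}\le\frac{p(z)}{\sum_yp(y)v(y)},$$
$$E_B=\frac{\sum_{x\ge z}p(x)u(x)}{\sum_xp(x)u(x)}\le\frac{2p(z)}{\sum_xp(x)u(x)}.$$
Multiplying by $u(z)v(z)$ and summing over such $z$ gives
$$\sum_zu(z)v(z)\,(1-E_A+E_B)\le3 .$$

The quantity $1-E_A+E_B$ is nonnegative, and it is at least $1-\varepsilon$ whenever $|E_A-E_B|\le\varepsilon$. So the $Q$-probability of reaching this node and agreeing there is at most $3/((1-\varepsilon)H)$.

There are fewer than $2^{L+1}$ nodes of depth at most $L$. Summing over them and averaging over the public coins proves the theorem. ∎

### A.7 Proof of Corollary 2

For the first claim, apply Theorem 1 to point masses. For the uniform prior, taking $\Delta=2n$ gives the upper bound $O(\log n)$.

For the lower bound, let $z(x)$ be the position of the first 1 in $x$, with $z(0^n)=n+1$. Let $f(x,y)=\mathbf 1\{z(x)\ge z(y)\}$. Under the uniform prior, $z(x)$ and $z(y)$ are independent, each with the law $p$ of Appendix A.6 for $H=n+1$.

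Any protocol on strings gives a protocol for that instance: each agent privately samples a uniform string with the given value of $z$. This simulation preserves the cost and both opinions. If the original protocol succeeds with probability at least $1-\delta$ on every state, the simulation succeeds with that probability under $Q$. By Theorem 2, its cost is at least
$$\log(n+1)-\log\frac6{(1-\varepsilon)(1-\delta)}.\qquad ∎$$
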